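# Connecting Pre-training Loss and Downstream Error via Square Roots of Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Lee and Ge proved that a language model with small pre-training loss and an "anchor vector" has small error on downstream tasks defined by a sparse ReLU network. Their proof uses five lemmas and several case distinctions. In this paper, we give a short, self-contained proof with no case analysis. It rests on one observation: a ReLU applied to a log probability is a Lipschitz function of the square root of that probability. The argument needs slightly weaker assumptions and improves the factor $288/(\mu p_b^2\Gamma^2)$ in the original theorem to $144/(\mu p_b\Gamma^2)$, where $\mu$ measures distribution shift, $p_b$ is the bulk probability and $\Gamma$ is the normalized margin. An example with four words shows that the new factor is optimal up to a constant.

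## 1 Introduction

A language model is pre-trained to predict words, but its representations are often used for classification. The two uses are sensitive to different errors. The pre-training loss sees only probabilities, so it barely notices the logits of rare words and ignores a common shift of all logits. A classifier built on the logits may depend on both.

Wu, Lee and Ge [2023] identified these two obstacles and gave conditions that remove them. Their classifier thresholds the logits by ReLUs, after subtracting a linear estimate of the log bulk partition function. Their main result (Theorem 3 there) bounds the downstream error of this classifier by a multiple of the pre-training KL divergence. Its proof occupies three appendices and follows the different ways in which the neurons can cause a mistake. This leads to the question we study:

> *Can the transfer from pre-training to downstream tasks be proved **directly**, without examining the **signs or activations** of the neurons?*

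### 1.1 Our contributions

We show that it can. For all $c,s,t>0$, the ReLU function $\sigma$ satisfies

$$\left|\sigma\left(\log\frac sc\right)-\sigma\left(\log\frac tc\right)\right|\le\frac{2}{\sqrt c}\,\bigl|\sqrt s-\sqrt t\bigr|,$$

and the KL divergence controls differences of square roots of probabilities. We apply this inequality to the bulk and then to the words of interest. On a sample with small KL divergence, each application costs at most a third of the margin, and the anchor vectors cost less than the remaining third. The sample is therefore classified correctly, and Markov's inequality finishes the proof.

Section 2 describes the model. In Section 3, we state the resulting bound (Theorem 1), check that it implies the theorem of Wu et al. in full, and give a matching lower bound (Theorem 2). The complete proof of Theorem 1 is in Appendix A. It does not depend on the lower bound, which is proved in Appendix B.

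### 1.2 Related works

**Guarantees for transfer from pre-training:** The model, the assumptions and the theorem we reprove are due to Wu et al. [2023], and theirs is the only earlier proof we know. We keep three of their ideas: giving the student the ground-truth coefficients, arguing one sample at a time, and separating the bulk from the words of interest. Earlier, Saunshi et al. [2021] used Pinsker's inequality and the same condition on distribution shift to analyze classifiers that are linear in the word probabilities. More recently, Wang [2026] related token embeddings to Hellinger distances between context distributions and obtained downstream guarantees under different assumptions.

**Controlling log probabilities by divergences:** Nielsen et al. [2025] showed that models close in KL divergence can have dissimilar representations. Nielsen et al. [2026] bounded the distance between logits in terms of KL divergence when all probabilities are bounded away from zero. In our setting individual probabilities may be arbitrarily small, and the ReLU thresholds take the place of that condition.

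Our two tools are classical, although we include their one-line proofs. The squared Hellinger distance is at most the KL divergence [Tsybakov, 2009, Section 2.4]. The idea of truncating a log-likelihood ratio from below so that the Hellinger distance controls it appears in Wong and Shen [1995]. Our contribution is to recognize the anchored neurons as truncations of this kind.

## 2 Problem setup

**Notations.** Let $[n]=\{1,\dots,n\}$ be the vocabulary and $\sigma(t)=\max\{t,0\}$. For a sequence $x$ and a position $i$, the context $x_{-i}$ is obtained by deleting $x_i$. We fix $i$, and suppress the dependence on $x$ when discussing a single sample. For a random position, read $(x,i)$ for $x$ throughout.

**Ground-truth model.** Word $j$ has a vector $v_j^*\in\mathbb R^d$, and an arbitrary function maps the context to $v_{-i}^*=v_{-i}^*(x_{-i})\in\mathbb R^d$. The conditional probability that $x_i=j$ is

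$$p_j^*=\frac{\exp\langle v_{-i}^*,v_j^*\rangle}{Z^*},\qquad Z^*=\sum_{l=1}^n\exp\langle v_{-i}^*,v_l^*\rangle.$$

**Student model.** The student has its own vectors $v_j$ and $v_{-i}=v_{-i}(x_{-i})$ in $\mathbb R^{d'}$. They define $p_j$ and $Z$ by the same formulas.

**Pre-training.** For the pre-training distribution $\mathcal D_{pre}$, the excess cross-entropy of the student is

$$\epsilon_{\mathrm{KL}}:=\mathbb E_{x\sim\mathcal D_{pre}}[D(x)],\qquad D(x):=\sum_{j=1}^np_j^*\log\frac{p_j^*}{p_j}.$$

Note that $D(x)$ depends only on the context $x_{-i}$.

**Downstream task.** Samples are drawn from a distribution $\mathcal D_{DS}$ on $\mathrm{POS}\cup\mathrm{NEG}$, the positive and negative sequences. There are $k$ words of interest, numbered $1,\dots,k$. The ground-truth and student classifiers are

$$f^*(x)=\sum_{j=1}^ka_j^*\,\sigma\bigl(\langle v_{-i}^*,v_j^*-v_0^*\rangle-b_j^*\bigr),\qquad f(x)=\sum_{j=1}^ka_j\,\sigma\bigl(\langle v_{-i},v_j-v_0\rangle-b_j\bigr),$$

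where $v_0^*$ and $v_0$ are the anchor vectors of Assumption 4 below. We count ties as mistakes, so the classification error is

$$\epsilon_{CLS}:=\Pr_{x\sim\mathcal D_{DS}}[f(x)f^*(x)\le0].$$

## 3 Square roots of probabilities control performance transfer

### 3.1 Model and assumptions

The anchor vectors estimate the part of the partition function that comes from a designated set of words.

**Definition 1.** *Each sample has a set of bulk words $B=B(x,i)\subseteq[n]$, shared by the two models. The bulk probabilities and bulk partition functions are*

$$P^*=\sum_{j\in B}p_j^*,\qquad P=\sum_{j\in B}p_j,\qquad Z^*_{\mathrm{bulk}}=P^*Z^*,\qquad Z_{\mathrm{bulk}}=PZ.$$

The following assumptions are required for every $x\in\mathrm{POS}\cup\mathrm{NEG}$.

**Assumption 1** (Distribution shift). *For some $\mu\in(0,1]$, the context densities of $\mathcal D_{pre}$ and $\mathcal D_{DS}$ satisfy $p_{pre}(x_{-i})\ge\mu\,p_{DS}(x_{-i})$.*

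**Assumption 2** (Margin). *For some $\gamma>0$, we have $f^*\ge\gamma$ on $\mathrm{POS}$ and $f^*\le-\gamma$ on $\mathrm{NEG}$.*

**Assumption 3** (Bulk probability). *For some $p_b>0$, we have $P^*\ge p_b$.*

**Assumption 4** (Anchor vectors). *For fixed vectors $v_0^*,v_0$ and some $\epsilon_b\ge0$,*

$$|\langle v_{-i}^*,v_0^*\rangle-\log Z^*_{\mathrm{bulk}}|\le\epsilon_b,\qquad|\langle v_{-i},v_0\rangle-\log Z_{\mathrm{bulk}}|\le\epsilon_b.$$

These are taken from Assumptions 2, 3, 6 and 7 of Wu et al. [2023], and the form of $f^*$ is their Assumption 4. We do not need their Assumption 5, which says that $B\cap[k]=\emptyset$.

### 3.2 Main theorem and interpretations

As in the original theorem, the margin is measured relative to the size of the classifier.

**Definition 2.** *Let $A:=\max_{j\in[k]}|a_j^*|$. The normalized margin is $\Gamma:=\gamma/(kA)$.*

**Theorem 1.** *Suppose that Assumptions 1–4 hold, $\min_{j\in[k]}b_j^*\ge-\log(4k)$, and $6\epsilon_b<\Gamma\le6$. Then the student classifier with $a_j=a_j^*$ and $b_j=b_j^*$ satisfies*

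$$\epsilon_{CLS}\le\epsilon_{\mathrm{KL}}\cdot\frac{144}{\mu\,p_b\,\Gamma^2}.$$

**The original theorem follows.** In addition to their Assumptions 2–7, Theorem 3 of Wu et al. assumes $\min_jb_j^*\ge\epsilon_b-\log(4k)$ and $8\epsilon_b<\Gamma<6$. These conditions imply ours. Since $p_b\le1$, Theorem 1 gives

$$\Pr_{x\sim\mathcal D_{DS}}[f(x)f^*(x)<0]\le\epsilon_{\mathrm{KL}}\cdot\frac{144}{\mu\,p_b\,\Gamma^2}\le\epsilon_{\mathrm{KL}}\cdot\frac{288}{\mu\,p_b^2\,\Gamma^2},$$

which is their conclusion.

**The dependence on $\mu$, $p_b$ and $\Gamma$ is optimal.** A pre-training loss of $\mu p_b\Gamma^2$ is enough to erase the label from the student's representation.

**Theorem 2.** *For all $\mu\in(0,1]$ and $p_b,\Gamma\in(0,\frac12]$, some instance satisfies the hypotheses of Theorem 1 with $\epsilon_{\mathrm{KL}}\le\mu p_b\Gamma^2$, while every classifier depending only on $v_{-i}$ has $\epsilon_{CLS}\ge\frac12$.*

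## 4 Conclusions, limitations and future work

We proved the anchor vector transfer theorem by applying one Lipschitz inequality twice. Working with square roots of probabilities removes the case analysis and also gives the correct dependence on the bulk probability.

Like the original result, ours exhibits a good classifier without analyzing how to learn it from labeled data. It also requires the anchor approximation on every downstream sample, whereas the experiments of Wu et al. measure its mean squared error. We have not optimized the constant 144, and the argument does not explain why trained models have anchor vectors.

## References

B. M. G. Nielsen, E. Marconato, A. Dittadi, and L. Gresele. When does closeness in distribution imply representational similarity? An identifiability perspective. *arXiv preprint arXiv:2506.03784*, 2025.

B. M. G. Nielsen, E. Marconato, L. Gresele, A. Dittadi, and S. Buchholz. Logit distance bounds representational similarity. *arXiv preprint arXiv:2602.15438*, 2026.

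N. Saunshi, S. Malladi, and S. Arora. A mathematical exploration of why language models help solve downstream tasks. In *International Conference on Learning Representations*, 2021.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

S. Wang. Learning representations through token prediction: Geometry, approximation, and downstream guarantees. *arXiv preprint arXiv:2608.30072*, 2026.

W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *The Annals of Statistics*, 23(2):339–362, 1995.

C. Wu, H. Lee, and R. Ge. Connecting pre-trained language models and downstream tasks via properties of representations. *Advances in Neural Information Processing Systems*, 36, 2023.

## A Proof and discussions for main theorem

**Theorem 1.** *Suppose that Assumptions 1–4 hold, $\min_{j\in[k]}b_j^*\ge-\log(4k)$, and $6\epsilon_b<\Gamma\le6$. Then the student classifier with $a_j=a_j^*$ and $b_j=b_j^*$ satisfies $\epsilon_{CLS}\le144\,\epsilon_{\mathrm{KL}}/(\mu p_b\Gamma^2)$.*

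*Proof.* Let $r:=\Gamma\sqrt{p_b}/12$. By Assumption 1 and Markov's inequality, $\Pr_{\mathcal D_{DS}}[D(x)>r^2]\le\epsilon_{\mathrm{KL}}/(\mu r^2)$, which is the claimed bound. By Assumption 2, it therefore suffices to fix a downstream sample with $D(x)\le r^2$ and show that $|f(x)-f^*(x)|<\gamma$.

Since $1-t\le-\log t$,

$$\sum_{j=1}^n\Bigl(\sqrt{p_j}-\sqrt{p_j^*}\Bigr)^2=2\sum_{j=1}^np_j^*\Bigl(1-\sqrt{p_j/p_j^*}\Bigr)\le D(x)\le r^2.\tag{1}$$

For $c>0$, the continuous function $y\mapsto\sigma(\log(y^2/c))$ vanishes on $(0,\sqrt c\,]$ and has slope $2/y\le2/\sqrt c$ afterwards. Hence, for all $s,t>0$,

$$\left|\sigma\left(\log\frac sc\right)-\sigma\left(\log\frac tc\right)\right|\le\frac2{\sqrt c}\,\bigl|\sqrt s-\sqrt t\bigr|.\tag{2}$$

**Bulk.** The numbers $\sqrt P$ and $\sqrt{P^*}$ are the Euclidean norms of $(\sqrt{p_j})_{j\in B}$ and $(\sqrt{p_j^*})_{j\in B}$. By (1), the triangle inequality and $\Gamma\le6$, they differ by at most $r\le\sqrt{p_b}/2$. As $P^*\ge p_b$, both $P$ and $P^*$ are at least $p_b/4$, so (2) with $c=p_b/4$ gives

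$$\left|\log\frac{P^*}{P}\right|\le\frac{4r}{\sqrt{p_b}}=\frac\Gamma3.\tag{3}$$

**Words of interest.** Let $c_j:=e^{b_j^*}P^*\ge p_b/(4k)$. By (2), the Cauchy–Schwarz inequality and (1),

$$\sum_{j=1}^k\left|\sigma\left(\log\frac{p_j}{c_j}\right)-\sigma\left(\log\frac{p_j^*}{c_j}\right)\right|\le4\sqrt{\frac k{p_b}}\,\sum_{j=1}^k\Bigl|\sqrt{p_j}-\sqrt{p_j^*}\Bigr|\le\frac{4kr}{\sqrt{p_b}}=\frac{k\Gamma}3.\tag{4}$$

**Anchor vectors.** By Assumption 4, the inputs to the $j$-th ReLU in $f^*$ and in $f$ are within $\epsilon_b$ of

$$\langle v_{-i}^*,v_j^*\rangle-\log Z^*_{\mathrm{bulk}}-b_j^*=\log\frac{p_j^*}{c_j}\qquad\text{and}\qquad\langle v_{-i},v_j\rangle-\log Z_{\mathrm{bulk}}-b_j^*=\log\frac{p_j}{c_j}+\log\frac{P^*}P,$$

respectively. Since $\sigma$ is 1-Lipschitz and $2\epsilon_b<\Gamma/3$, (3) and (4) yield

$$|f(x)-f^*(x)|\le kA\left(2\epsilon_b+\frac\Gamma3+\frac\Gamma3\right)<kA\Gamma=\gamma.\qquad\square$$

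### A.1 Further discussions of Theorem 1

**Steps that are no longer needed.** Wu et al. start from a misclassified sample and lower bound a total variation distance. They split the neurons by the sign of $a_j^*$, extract a set responsible for the mistake (their Lemmas 2 and 3), and treat active and inactive student neurons separately (Lemma 5). They merge the resulting exponential bounds with a bulk estimate (Lemma 4) using Jensen's inequality and a monotonicity argument (Lemma 1). Finally, they apply Pinsker's inequality and bound a minimum over the unknown bulk error $|\log(P^*/P)|$ in two regimes.

Here, inequality (2) holds for every activation pattern, and an upper bound on $|f-f^*|$ does not involve the signs of the coefficients. The bulk error is bounded outright in (3), so there is nothing to minimize.

**The constant in the original theorem.** Equations (36)–(45) of Wu et al. estimate the $\ell_1$ distance between $p^*$ and $p$, whereas their equation (23) is Pinsker's inequality for half of that distance. Reconciling the two conventions costs a factor of four in their argument. Theorem 1 shows that their stated constant 288 is nevertheless valid.

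## B Proof of Theorem 2

**Theorem 2.** *For all $\mu\in(0,1]$ and $p_b,\Gamma\in(0,\frac12]$, some instance satisfies the hypotheses of Theorem 1 with $\epsilon_{\mathrm{KL}}\le\mu p_b\Gamma^2$, while every classifier depending only on $v_{-i}$ has $\epsilon_{CLS}\ge\frac12$.*

*Proof.* Take $n=d=d'=4$, $k=2$ and $B=\{3\}$. In both models, let the word vectors be the standard basis $e_1,\dots,e_4$, let the anchor vector be $e_3$, and represent each context by its vector of log probabilities. This realizes any positive probability vector, and Assumption 4 holds with $\epsilon_b=0$. Put

$$\alpha=\frac{p_be^{2\Gamma}}4,\qquad\beta=\frac{p_b}4,\qquad m=\frac{\alpha+\beta}2,\qquad\rho=1-\alpha-\beta-p_b.$$

Then $\alpha+\beta\le p_b(1+e)/4<p_b$, so $\rho>0$.

There are three contexts $x^+,x^-,x^0$. The ground-truth probabilities on them are

$$(\alpha,\beta,p_b,\rho),\qquad(\beta,\alpha,p_b,\rho),\qquad(m,m,p_b,\rho),$$

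and the student predicts $(m,m,p_b,\rho)$ on all three. The downstream distribution is uniform on the positive context $x^+$ and the negative context $x^-$. The pre-training distribution gives each of these mass $\mu/2$, and gives $x^0$ mass $1-\mu$. Assumptions 1 and 3 follow.

Choose $a^*=(1,-1)$ and $b_1^*=b_2^*=-\log4\ge-\log(4k)$. Then $f^*(x^\pm)=\pm2\Gamma$, so Assumption 2 holds with normalized margin $\Gamma$. We have $D(x^0)=0$, and $\log t\le t-1$ gives

$$D(x^\pm)=\alpha\log\frac\alpha m+\beta\log\frac\beta m\le\frac{(\alpha-\beta)^2}{\alpha+\beta}=(\alpha+\beta)\tanh^2\Gamma\le p_b\Gamma^2.$$

Thus $\epsilon_{\mathrm{KL}}\le\mu p_b\Gamma^2$. The student has the same representation on $x^+$ and $x^-$, so any classifier using only that representation is wrong on at least one of them. $\square$
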